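\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\one}{\mathbf{1}}

\title{Manipulating Tournaments in Arbitrary Competitions: An Exact Bound on Throwing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A competition can be fixed by persuading teams to throw games. We determine exactly how much protection the choice of format can give. Consider any finite competition among $n$ teams that is decided entirely by games with known odds. A fixer recruits up to $k$ teams as play unfolds, and knows how the current game would end if played fairly. We show that an outcome of probability $\Pr[\Poi(t)\ge n]$ can always be raised to probability $\Pr[\Poi(t)\ge n-k]$, and that this is best possible for all $n\ge2$, $k$ and $t$. In particular, about $\sqrt{2n\ln n}$ teams suffice to make a team with a $1/n$ chance the likely champion. For evenly matched teams, the round robin requires a constant fraction of this number. Given a simulator of the competition, the bound can be approached with polynomially many arithmetic operations. Finally, the same proof gives the optimal bound for targeted, strongly adaptive attacks on many-turn coin flipping protocols.
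\end{abstract}

\section{Introduction}

Reasonable voting rules cannot be made immune to manipulation, so Bartholdi, Tovey and Trick \cite{btt} suggested making manipulation hard to compute. Russell and Walsh \cite{rw} took this question to sport. They observed that a team, unlike a voter, can cheat in only one direction. It can lose a game that it would have won, but it cannot decide to win. They gave polynomial algorithms for manipulating cups and round robins, and asked about more elaborate formats. Later work has treated double elimination \cite{sv}, uncertain results \cite{mgkm}, coalitions that react to earlier rounds \cite{cmz}, and cups with redundant games \cite{emz}. Behind these results lies a question that the study of one format cannot answer. How well can \emph{any} competition be protected against teams that throw games?

We answer this for all finite competitions that are decided by games with known odds. The format may use any number of games and may schedule them according to earlier results, so it may also try to detect and punish suspicious teams. The coalition is not given in advance. It is recruited during play by a fixer who sees the fair result of the current game. Write
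\[
Q_j(t)=\Pr[\Poi(t)\ge j].
\]
Our main result is that $k$ of the $n$ teams can raise any outcome of probability $Q_n(t)$ to probability $Q_{n-k}(t)$ (Theorem~\ref{main}). A simple race between evenly matched teams shows that no better bound holds (Theorem~\ref{race}).

There are two consequences for the design of competitions. First, an outcome of probability $p$ can be made likely by $\sqrt{2n\ln(1/p)}+O(\sqrt n)$ teams. In the model of Russell and Walsh with a uniformly random tournament graph, the ordinary round robin is within a factor $2\sqrt2$ of the most resistant rule (Theorem~\ref{rr}). Second, computational complexity is no barrier to a fixer who can afford this many teams, provided that $1/p$ is polynomial and the competition can be simulated (Theorem~\ref{poly}, which counts arithmetic operations at unit cost).

The closest earlier work concerns collective coin flipping \cite{bl}, where a corrupted party can send any message. Lichtenstein, Linial and Saks \cite{lls} solved the extremal problem when each party sends one fair bit. For one message per party, and an adversary who sees a message before deciding to corrupt its sender \cite{gkp}, Etesami et al.\ \cite{emm,egmm} gave efficient attacks that are optimal up to constant factors. For protocols with many turns, Haitner and Karidi-Heller \cite{hk} showed that $\sqrt n\,\mathrm{polylog}(n)$ corruptions force one of the two outcomes, even without seeing messages in advance. For the adversary who does see them, Efron \cite{efron} recently forced any event of probability $p$ with $O(\sqrt{n\log(1/p)})$ corruptions in expectation. We go beyond these bounds in two ways. Our teams can push results in one direction only, and we obtain the exact extremal function. The latter appears to be new for coin flipping too (Theorem~\ref{coin}).

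We borrow two ideas from this literature. The attack is steered by the conditional probability of success, as in \cite{emm}. A participant also re-enters a lottery for corruption when its earlier ticket is used up, as in \cite{hk}. What makes our bound exact is a lottery with exactly $k$ winning tickets, together with an inequality for Bernoulli sums whose ``probabilities'' may exceed one. We prove that inequality by varying two coordinates at a time, in the manner of Hoeffding \cite{hoeffding}.

\section{Background}

A \emph{competition} among $n$ teams is a finite rooted binary tree, whose nodes we call \emph{histories}. Each internal node is a game between two teams. Its children are the two results, and they have known positive probabilities that sum to one. These \emph{odds} may depend on the history. Games whose result is certain can be left out, since we will not need to throw them. The teams are \emph{evenly matched} if all odds are $\frac12$. An \emph{outcome} is a set $A$ of leaves, such as the set on which a given team is champion, or is not. We write $p(h)$ for the probability of $A$ under fair play from history $h$, and $p$ for its value at the root.

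Cups, ranked reseeding, double elimination, Swiss systems and leagues with playoffs all fit this definition. A seeding made before the start is part of the tree. Lots drawn during play are excluded, as they must be, since no team can influence a title awarded by lottery.

A \emph{$k$-fixer}, for $0\le k\le n$, acts as follows. At each game, a fair result is drawn according to the odds and shown to the fixer. The fixer either lets it stand or has the fair winner \emph{throw} the game. Play continues from the recorded result. The fixer may use private randomness, and at most $k$ different teams may throw games in any run. Let $V_k(A)$ be the largest probability of $A$ that a $k$-fixer can achieve. The maximum is attained, as there are finitely many deterministic fixers.

In the model of Russell and Walsh \cite{rw}, all fair results are known at the start and form a \emph{tournament graph}. A coalition may reverse any edges that represent wins by its members, and a \emph{rule} maps the resulting graph to a champion. If the edges are oriented independently at random, listing them in any order turns a rule into a competition. A successful run of a $k$-fixer then exhibits a manipulation by at most $k$ teams. Our fixers use less information than this model allows.

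\section{Manipulating an Arbitrary Competition}

The fixer will hide $k$ bribes among $M\ge n$ envelopes. Each team holds one envelope, and only a team holding a bribe ever throws a game. A spectator who knew the strategy would gradually learn where the bribes are. We record this knowledge as a weight for each envelope. When an envelope is exposed as empty, its holder takes a new one. We first study the polynomials that govern these weights.

\subsection{Safe Weights}

For $y\in[0,\infty)^M$ and a function $\varphi$ on the nonnegative integers, let
\[
\langle\varphi(N)\rangle_y=\sum_{S\subseteq\{1,\dots,M\}}\varphi(|S|)\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i).
\]
If every $y_i\le1$, this is the expectation of $\varphi(N)$, where $N$ counts the successes in independent trials with probabilities $y_i$. In general it is a symmetric polynomial that is affine in each coordinate, and it is unchanged if a zero coordinate is deleted. Polynomial identities that hold on $[0,1]^M$ hold everywhere. For instance, $\langle\binom Nk\rangle_y$ is the elementary symmetric polynomial $e_k(y)$. Define
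\[
F_n(y)=\langle\one[N\ge n]\rangle_y,\qquad
R_{n,k}(y)=\Big\langle\tbinom Nk\one[N<n]\Big\rangle_y,
\]
with $R_{n,-1}=0$. Conditioning on the first trial gives
\begin{gather}
F_n(x,y)=F_n(y)+x\,R_{n,n-1}(y),\label{slope}\\
F_n(1,y)=F_{n-1}(y),\qquad R_{n,k}(1,y)=R_{n-1,k}(y)+R_{n-1,k-1}(y).\label{unit}
\end{gather}
If $y$ has $s$ positive coordinates, then $R_{n,k}(y)=0$ for $k>\min(s,n-1)$. If $s<n$, then $F_n(y)=0$ and $R_{n,k}(y)=e_k(y)$.

\begin{definition}
A vector $y\in[0,\infty)^M$ is \emph{$n$-safe} if $F_n(y')<1$ whenever $0\le y'\le y$ coordinatewise.
\end{definition}

Permuting, lowering or deleting coordinates preserves safety. An $n$-safe vector has at most $n-1$ coordinates that are at least $1$. Otherwise we could lower $n$ of them to $1$ and the rest to $0$, and get $F_n=1$. Safe vectors may still have coordinates above $1$. The next lemma shows that they nevertheless behave like vectors of probabilities.

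\begin{lemma}\label{safe}
Let $n\ge1$ and let $y\in[0,\infty)^M$ be $n$-safe.
\begin{enumerate}
\item[(a)] The slope of $F_n$ at $y$ in any coordinate is nonnegative. It is positive if at least $n-1$ of the other coordinates are positive.
\item[(b)] If a continuous path in $[0,\infty)^M$ starts at $y$ and has $F_n<1$ throughout, then all its points are $n$-safe.
\item[(c)] If $y$ has $s$ positive coordinates, then $R_{n,k}(y)>0$ for $0\le k\le\min(s,n-1)$. Hence $R_{n,k}(y)\ge0$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $M$, for all $n$ together. The case $M=0$ is immediate. Part (a) follows from (\ref{slope}) and part (c) for $M-1$.

For (b), let $F^*(y)=\max_{0\le y'\le y}F_n(y')$. This function is continuous, and safety means $F^*<1$. By (a), $F^*=F_n$ on safe vectors. If the path had an unsafe point, it would have a first one. By continuity $F^*=F_n<1$ there, a contradiction.

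For (c), a zero coordinate can be deleted, so assume that all $M$ coordinates are positive. If $M<n$, then $R_{n,k}=e_k>0$ for $k\le M$. If $M=n$, then $0<e_n=F_n<1$. For $k<n$, the inequality of arithmetic and geometric means gives
\[
R_{n,k}=e_k-\tbinom nk e_n\ \ge\ \tbinom nk\big(e_n^{k/n}-e_n\big)>0.
\]

Now let $M>n$ and $k\le n-1$. Suppose first that every $y_i\le1$. At most $n-1$ coordinates equal $1$, so $N=n-1$ has positive probability, and $R_{n,k}(y)>0$.

Otherwise some coordinate $a$ exceeds $1$. Safety implies that $n\ge2$ and that some coordinate $b$ is below $1$. Write $y=(a,b,z)$ and $c=F_n(y)<1$. The vector $z$ has $M-2\ge n-1$ positive coordinates. For $0\le x\le a$ the vector $(x,z)$ is $n$-safe, so $R_{n,n-1}(x,z)>0$ by induction. Likewise $R_{n,n-1}(z)>0$. By (\ref{slope}), $F_n(x,z)\le F_n(a,z)<c$. Therefore
\[
u(x)=\frac{c-F_n(x,z)}{R_{n,n-1}(x,z)}
\]
is continuous and positive on $[0,1]$, and $F_n(u(x),x,z)=c$. We have $u(b)=a$, so all the vectors $(u(x),x,z)$ are $n$-safe by (b). Also $u(0)>a$, because $F_n(u(0),z)=c>F_n(a,z)$.

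With $z$ fixed, both $F_n(u,x,z)$ and $R_{n,k}(u,x,z)$ are affine functions of $(\sigma,\pi)=(u+x,ux)$. The coefficient of $\sigma$ in $F_n$ is $R_{n,n-1}(z)>0$, so $F_n=c$ defines a line in the $(\sigma,\pi)$ plane. This line contains the points $P_x=(u(x)+x,\,u(x)x)$. The points $P_0$ and $P_1$ have different values of $\pi$, so $P_b=(1-\lambda)P_0+\lambda P_1$ for some real $\lambda$. Evaluating the affine functions $\pi$ and $\sigma-\pi-1=(u-1)(1-x)$ gives
\[
ab=\lambda\,u(1),\qquad (a-1)(1-b)=(1-\lambda)(u(0)-1).
\]
Hence $0<\lambda<1$. By (\ref{unit}),
\[
R_{n,k}(y)=(1-\lambda)R_{n,k}(u(0),z)+\lambda\big(R_{n-1,k}+R_{n-1,k-1}\big)(u(1),z).
\]
The vector $(u(0),z)$ is $n$-safe and has $M-1\ge n$ positive coordinates, so the first term is positive by induction. The vector $(u(1),z)$ is $(n-1)$-safe by (\ref{unit}), so the second term is nonnegative by induction.\qed
\end{proof}

By lowering coordinates to zero one at a time, part (a) also shows the following. On $n$-safe vectors $F_n\ge0$, and
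\begin{equation}\label{support}
F_n(y)>0\quad\text{if and only if $y$ has at least $n$ positive coordinates.}
\end{equation}

\subsection{Choosing Who Throws}

\begin{definition}
A \emph{plan} for $A$ is a function $m$ from histories to $[0,1)$ that vanishes at the leaves outside $A$, and whose value at each game is the average, under the fair odds, of its values at the two children.
\end{definition}

For example, $m(h)=\rho\,p(h)$ is a plan whenever $0\le\rho<1$.

\begin{lemma}\label{envelopes}
Let $M\ge n$ and $0<\varepsilon<1$. If $A$ has a plan whose value at the root is $\Pr[\Bin(M,\varepsilon)\ge n]$, then
\[
V_k(A)\ge\Pr[\Bin(M-k,\varepsilon)\ge n-k].
\]
\end{lemma}

\begin{proof}
We split each game into stages, then describe the fixer, and then compute its probability of success.

\smallskip\noindent\emph{Stages and weights.}
Initially team $i$ holds envelope $i$, the other envelopes are \emph{fresh}, and every envelope has weight $y_i=\varepsilon$. Fresh envelopes keep weight $\varepsilon$. Discarded envelopes have weight $0$ and are never used again. We maintain the invariant that, at each history $h$, the vector $y$ is $n$-safe and $F_n(y)=m(h)$. This holds at the root.

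Consider a game, and let $m^+\ge m^-$ be the values of the plan at its children. If $m^+=m^-$, the game is a single stage, the weights do not change, and nobody throws. Otherwise let $v$ be the team whose loss leads to $m^+$, and let $\alpha$ be the probability of that loss. Then
\begin{equation}\label{mean}
F_n(y)=\alpha m^++(1-\alpha)m^-,\qquad 0<\alpha<1.
\end{equation}
We repeat the following steps, preserving (\ref{mean}), until the game ends.

\begin{enumerate}
\item By (\ref{mean}) and (\ref{support}), at least $n$ envelopes have positive weight. If the envelope of $v$ has weight $0$, at most $n-1$ of these are held, so one is fresh. In that case $v$ discards its envelope and takes the first fresh one. Let $i$ be the envelope that $v$ now holds, so that $y_i>0$.
\item Let $f(x)$ be the value of $F_n$ when $y_i$ is replaced by $x$. By Lemma~\ref{safe}(a), $f$ is affine and strictly increasing. Put $r=\max(f(0),m^-)$, so that $r<F_n(y)<m^+$. Define $\beta\in(0,\alpha]$ and $x^+>y_i>x^-\ge0$ by
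\[
\beta m^++(1-\beta)r=F_n(y),\qquad f(x^+)=m^+,\qquad f(x^-)=r.
\]
\item Play a \emph{stage} that $v$ loses with probability $\beta$. If $v$ loses it, set $y_i=x^+$, and $v$ loses the game. If $v$ wins it, set $y_i=x^-$.
\item Suppose that $v$ won the stage. If $r=m^-$, then $\beta=\alpha$, and $v$ wins the game. Otherwise $\beta<\alpha$ and $x^-=0$. Replace $\alpha$ by $(\alpha-\beta)/(1-\beta)$, which restores (\ref{mean}), and return to step 1.
\end{enumerate}

The weights stay safe by Lemma~\ref{safe}(b), since $m^+<1$. Each return to step 1 discards an envelope, so the game ends. By the update of $\alpha$, the total probability that $v$ loses is the original one. We thus obtain a finite tree of stages whose fair play reproduces fair play of the competition. As $f$ is affine, every stage satisfies
\begin{equation}\label{mart}
\beta x^++(1-\beta)x^-=y_i.
\end{equation}

\noindent\emph{The fixer.}
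Choose a uniformly random set $K$ of $k$ envelopes. At a stage in which $v$ holds an envelope $i\in K$ and is the fair winner, reverse the result with probability $1-x^-/y_i$. Reverse no other stage. Each envelope is only ever held by one team, so at most $k$ teams have a stage reversed.

The stages are imaginary, but a $k$-fixer can carry out this strategy. A game continues only while $v$ wins stages, so the probabilities $\beta$ of its possible stages are known when it starts. The fixer draws independent fair results for these stages, conditioned on agreeing with the fair result of the real game. Agreement means that $v$ loses the game exactly when it loses some stage. Averaged over the real result, the stage results have their correct distribution. The fixer then applies the rule above. The simulated result differs from the fair one only when $v$ is the fair winner and a stage has been reversed. In that case $v$ throws the real game.

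\smallskip\noindent\emph{The probability of success.}
If $i\in K$, then $v$ wins the stage with probability $(1-\beta)x^-/y_i$. By (\ref{mart}), it loses with probability $\beta x^+/y_i$. In both cases the fair probability is multiplied by the ratio of the new weight to the old. Let $P(\ell)$ be the fair probability of a leaf $\ell$ of the tree of stages, and let $y(\ell)$ be its weights. Multiplying along the path to $\ell$ gives
\[
\Pr[\text{the fixer reaches }\ell\mid K]=P(\ell)\prod_{i\in K}\frac{y_i(\ell)}{\varepsilon}.
\]
Averaging over $K$, the fixer succeeds with probability
\begin{equation}\label{success}
\frac{1}{\binom Mk\varepsilon^k}\sum_{\ell\in A}P(\ell)\,e_k(y(\ell)).
\end{equation}
Let $B(y)=\langle\binom Nk\one[N\ge n]\rangle_y=e_k(y)-R_{n,k}(y)$. At a leaf in $A$, we have $e_k\ge B$ by Lemma~\ref{safe}(c). At a leaf outside $A$, we have $F_n=0$. There $y$ has fewer than $n$ positive coordinates by (\ref{support}), so $B=0$. The sum in (\ref{success}) is therefore at least $\sum_\ell P(\ell)B(y(\ell))$, taken over all leaves.

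Now $B$ is affine in each coordinate. Each stage changes at most one coordinate, and preserves its fair mean by (\ref{mart}). So this last sum equals
\begin{align*}
B(\varepsilon,\dots,\varepsilon)&=\sum_{j\ge n}\binom jk\binom Mj\varepsilon^j(1-\varepsilon)^{M-j}\\
&=\binom Mk\varepsilon^k\Pr[\Bin(M-k,\varepsilon)\ge n-k].
\end{align*}
Substituting in (\ref{success}) proves the lemma.\qed
\end{proof}

\begin{example}
Let $n=2$, $M=3$ and $\varepsilon=\frac12$, so that $F_2(y)=\frac12$ at the root. Suppose that the first game has $\alpha=\frac12$, $m^+=0.9$ and $m^-=0.1$, and that $v$ holds envelope 1. Then $f(x)=\frac14+\frac x2$, and the first stage has $\beta=\frac5{13}$, $x^+=1.3$ and $x^-=0$. If $v$ wins this stage, envelope 1 is exposed as empty and $v$ takes envelope 3. The second stage has $\beta=\frac3{16}$, $x^+=1.8$ and $x^-=0.2$. Weights above $1$ thus arise in the very first game.
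\end{example}

\subsection{The Size of the Coalition}

\begin{theorem}\label{main}
In any competition among $n$ teams, if an outcome $A$ has fair probability at least $Q_n(t)$, where $t>0$, then $V_k(A)\ge Q_{n-k}(t)$ for every $0\le k\le n$.
\end{theorem}

\begin{proof}
Fix $0<t'<t$ and let $\varepsilon=t'/M$. As $M\to\infty$, the number $q=\Pr[\Bin(M,\varepsilon)\ge n]$ tends to $Q_n(t')<p$. For large $M$, then, $m(h)=(q/p)\,p(h)$ is a plan with value $q$ at the root. Lemma~\ref{envelopes} gives $V_k(A)\ge\Pr[\Bin(M-k,\varepsilon)\ge n-k]$. Let $M\to\infty$ and then $t'\to t$.\qed
\end{proof}

\begin{corollary}\label{sqrt}
Let $A$ have fair probability $p>0$ and let $0<\delta<1$. Then $V_k(A)\ge1-\delta$ whenever
\[
k\ge\min\Big(n,\ \sqrt{2n\ln(1/p)}+\sqrt{2n\ln(1/\delta)}\Big).
\]
In particular, suppose that a rule makes team $w$ champion with probability $p$ on a tournament graph with independent edges. Then, with probability at least $1-\delta$, some coalition of at most $k$ teams can make $w$ champion.
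\end{corollary}

\begin{proof}
The case $k=n$ follows from $Q_0=1$. Otherwise let $t=n-\sqrt{2n\ln(1/p)}>0$ and $\theta=1-t/n$. The Chernoff bounds for the Poisson distribution give
\[
Q_n(t)\le e^{n(\theta+\ln(1-\theta))}\le e^{-n\theta^2/2}=p,\qquad
1-Q_{n-k}(t)\le e^{-(t-n+k)^2/(2t)}\le\delta.
\]
Now apply Theorem~\ref{main}.\qed
\end{proof}

\section{Minimizing Manipulability}

We now take the side of the organizer. The competition that best resists making a given outcome more likely is a kind of relay race.

\begin{theorem}\label{race}
For all $n\ge2$, $0\le k\le n$ and $t,\eta>0$, there is a competition among $n$ evenly matched teams in which a given team is champion with probability at least $Q_n(t)$, but no $k$-fixer makes it champion with probability above $Q_{n-k}(t)+\eta$.
\end{theorem}

\begin{proof}
Choose $t'>t$ with $Q_{n-k}(t')<Q_{n-k}(t)+\eta$. For a large integer $a$, let $\varepsilon=2^{-a}$ and $M=\lceil t'/\varepsilon\rceil$. The teams take turns as \emph{host}. In each of at most $M$ blocks, the host plays $a$ games against another team. It retires if it loses all of them, and the next team becomes host. The given team is champion if all $n$ hosts retire. Otherwise another team is champion.

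Generate the fair results in advance as $Ma$ independent fair bits, one for each game of each block, saying whether the host wins. Let $X$ count the blocks in which every bit says that the host loses. Then $X$ has distribution $\Bin(M,\varepsilon)$, and under fair play all hosts retire exactly when $X\ge n$.

With a fixer, a host can retire only in a block counted by $X$, or by throwing a game itself. Different hosts retire in different blocks, so success requires $X\ge n-k$. As $a\to\infty$, $X$ converges in distribution to $\Poi(t')$. Both claims therefore hold for large $a$.\qed
\end{proof}

Theorems~\ref{main} and~\ref{race} together determine the extremal function. Over all competitions among $n\ge2$ teams and all outcomes of probability at least $Q_n(t)$,
\[
\inf V_k(A)=Q_{n-k}(t).
\]

The race is artificial, and it guards against only one outcome. The round robin guards against every potential champion at once, and loses only a constant factor. This holds even when the whole tournament graph is known.

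\begin{theorem}\label{rr}
Let the tournament graph on $n$ teams be uniformly random. The following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] For any rule and any $c>\sqrt2$, a team with the largest prior chance of winning can be made champion by some coalition of at most $c\sqrt{n\ln n}$ teams.
\item[(b)] For any $c<\frac12$, no coalition of at most $c\sqrt{n\ln n}$ teams can give a specified team $w$ the largest number of wins, even jointly.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Corollary~\ref{sqrt} with $p\ge1/n$ and $\delta=1/\ln n$.

For (b), let $L=\sqrt{n\ln n}$ and fix a positive $c'$ with $c<c'<\frac12$. By Chebyshev's inequality, $w$ has at most $\frac{n-1}2+(c'-c)L$ fair wins with probability tending to $1$. Each member of the coalition can give it at most one more. So $w$ ends with at most $\tau=\frac{n-1}2+c'L$ wins.

Let $Y$ be the number of teams with more than $\tau$ fair wins. The normal approximation to binomial tails \cite[Ch.~VII]{feller} gives $\mathbb{E}Y=n^{1-2c'^2+o(1)}$. This grows faster than $L$, as $c'<\frac12$. The indicators of two teams are independent given their mutual game, and they depend on that game in opposite directions. Their covariance is thus at most zero, so $\mathrm{Var}\,Y\le\mathbb{E}Y$. Hence $Y>cL$ with probability tending to $1$. Every coalition of the stated size then omits a team with more than $\tau$ fair wins, and such a team cannot lose any of them.\qed
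\end{proof}

By contrast, any team can win a balanced cup, with or without reseeding, if its $\log_2n$ opponents throw their games.

\section{Computing the Manipulation}

The probabilities $p(h)$ may be hard to compute exactly. However, Lemma~\ref{envelopes} needs only a plan, and a plan can be built by sampling. A \emph{simulator} takes a history and returns the next game and its odds or, at a leaf, whether $A$ has occurred. We count calls to the simulator, arithmetic operations and tosses of biased coins at unit cost.

\begin{theorem}\label{poly}
Suppose that a competition has at most $g$ games in any run. Given a simulator and numbers $t,\eta>0$ with $Q_n(t)\le p-\eta$, a randomized $k$-fixer achieves $A$ with probability at least $Q_{n-k}(t)-\eta$, at a cost polynomial in $n$, $g$ and $1/\eta$.
\end{theorem}

\begin{proof}
Markov's inequality for the $n$th arrival time of a Poisson process gives $\eta\le1-Q_n(t)\le n/t$, so $t\le n/\eta$. Take $M=\lceil2(t+n)^2/\eta\rceil$ and $\varepsilon=t/M$. The total variation distance between $\Bin(M,\varepsilon)$ and $\Poi(t)$ is at most $M\varepsilon^2$ \cite{lecam}, and dropping $k$ trials adds at most $k\varepsilon$. Hence $\Pr[\Bin(M,\varepsilon)\ge n]\le p-\eta/2$, and the guarantee of Lemma~\ref{envelopes} is at least $Q_{n-k}(t)-\eta/2$.

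We construct the plan only along the path that is played. Let $\delta=\eta/(4g+4)$. At a history $h$ of depth $d$, put $j=g+1-d\ge1$. We maintain
\begin{equation}\label{slack}
0\le m(h)\le\max(0,\,p(h)-2j\delta).
\end{equation}
This holds at the root with $m=\Pr[\Bin(M,\varepsilon)\ge n]$. It ensures that $m<1$, and that $m=0$ at leaves outside $A$.

For each child $h'$ of $h$, simulate fair play to get an estimate $\hat p(h')$ of $p(h')$. Put $b(h')=\max(0,\hat p(h')-(2j-1)\delta)$. If the estimate is within $\delta$ of the truth, then
\[
\max(0,\,p(h')-2j\delta)\le b(h')\le\max(0,\,p(h')-2(j-1)\delta).
\]
By convexity, the fair average of the two numbers $b(h')$ is at least $m(h)$. Scale both by a common factor in $[0,1]$ so that their average is $m(h)$, and use the results as the values $m(h')$. These satisfy (\ref{slack}).

With $O(\delta^{-2}\log(2g/\eta))$ simulations, an estimate is off by more than $\delta$ with probability at most $\eta/(4g)$. Compare our fixer with an ideal one that replaces every such estimate by the true value. For each choice of the samples at all histories, the ideal fixer follows a genuine plan, so the proof of Lemma~\ref{envelopes} applies to it. A run uses at most $2g$ estimates, so the two fixers differ with probability at most $\eta/2$. If a bad estimate makes some step impossible, our fixer simply stops throwing games.

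Finally, a game has at most $M+1$ stages, and $F_n(y)$ can be read off from the expansion of $\prod_i(1-y_i+y_iz)$ in $O(M^2)$ operations.\qed
\end{proof}

\section{Fixing without Foreknowledge}

A \emph{blind} fixer does not see fair results in advance. Before each game it may recruit teams, and it may order a recruited team to lose. Whether this matters depends on how lopsided the games can be.

\begin{theorem}
Let $A$ have fair probability $p>0$.
\begin{enumerate}
\item[(a)] If both results of every game have probability at least $\gamma$, then a blind fixer achieves $A$ with probability $V_k(A)$ and recruits at most $k/\gamma$ teams in expectation.
\item[(b)] For arbitrary odds, a blind fixer achieves $A$ with probability at least $p^{1-k/n}$, using $k$ teams chosen before the start. No larger bound holds in all competitions for blind fixers limited to $k$ recruits.
\end{enumerate}
\end{theorem}

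\begin{proof}
For (a), simulate an optimal deterministic $k$-fixer. Call a team \emph{exposed} in a game if it would be told to throw were it the fair winner. If neither team is exposed, let the game be played. Otherwise recruit the exposed teams, draw an imaginary fair result, and work out what the $k$-fixer would record. The loser of that recorded result is exposed, so we can order it to lose. Each time a new team is recruited, it makes its first throw of the simulated run in that game with conditional probability at least $\gamma$. There are at most $k$ first throws, which gives the bound.

For (b), use Lemma~\ref{envelopes} with $M=n$, any $\varepsilon$ with $\varepsilon^n<p$, and the plan $(\varepsilon^n/p)\,p(h)$. No envelope is fresh, so $K$ is a set of teams chosen before the start. Also $F_n(y)=\prod_iy_i$, so $f(0)=0$ and every game is a single stage. The decision to throw can therefore be drawn before the game. The probability of success is at least $\varepsilon^{n-k}$ on average over $K$. Let $\varepsilon^n\to p$, and use the fact that there are finitely many coalitions and deterministic strategies.

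For the converse, take $n$ games in which team $i$ loses game $i$ with probability $p^{1/n}$, and let $A$ require all these losses. Each game whose designated loser has not been recruited goes the right way with conditional probability at most $p^{1/n}$. By induction on the number of games, $k$ recruits achieve at most $p^{(n-k)/n}$.\qed
\end{proof}

Part (b) is the analogue, for thrown games, of the bound of Goldreich, Goldwasser and Linial \cite{ggl} for static coalitions in sampling protocols.

\section{Draws and Coin Flipping}

Many sports have draws or award points by margin of victory. Suppose that the results of a game between $u$ and $v$ are ordered $r_0<\dots<r_s$ from the point of view of $u$, with $v$ preferring the reverse order. To throw such a game is to concede a worse result than the fair one, as in \cite{rw}.

\begin{theorem}
Theorem~\ref{main} holds for competitions in which each game has finitely many results, ordered oppositely by its two teams.
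\end{theorem}

\begin{proof}
Discard results of probability zero. Replace the game by a sequence of two-result games between $u$ and $v$. For $j=0,\dots,s-1$, game $j$ asks whether the result is better for $u$ than $r_j$. The sequence stops when $u$ first loses. The real fair result determines the fair answers up to its own stopping point, and the fixer draws any later answers itself. If the recorded result is below the fair one, then $u$ threw one of these games. If it is above, then $v$ did. So the team that concedes is among the at most $k$ that throw.\qed
\end{proof}

A finite \emph{full-information protocol} for $n$ parties is a finite tree of transcripts. At each node, one party broadcasts a message drawn from a given distribution. A \emph{strongly adaptive} adversary \cite{gkp} sees each message before it is sent, and may corrupt the sender and replace the message.

\begin{theorem}\label{coin}
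In any finite full-information protocol for $n$ parties, a strongly adaptive adversary with $k$ corruptions can raise any event of probability at least $Q_n(t)$ to probability at least $Q_{n-k}(t)$. No larger bound holds for all protocols.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{main} never uses that the two teams in a game are different. Write each message in binary, and treat each bit as a game that its sender plays against itself. The intended message supplies the fair bits until one is reversed, and the adversary draws the remaining ones itself.

For the converse, use the race of Theorem~\ref{race}. Replace each block by one bit sent by the host, which makes it retire with probability $\varepsilon$.\qed
\end{proof}

For fixed $p$ and $k\sim c\sqrt n$, the bound tends to $\Phi(\Phi^{-1}(p)+c)$, where $\Phi$ is the standard normal distribution function. A threshold vote with one fair bit per party can be moved to $\Phi(\Phi^{-1}(p)+2c)$. Against an attack on one specified outcome, the best protocol therefore withstands asymptotically twice as many corruptions as such a vote.

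\section{Conclusions and Open Problems}

We found the exact limit on how well a finite competition, decided by games with known odds, can resist a fixer who recruits $k$ teams during play and sees the fair result of the current game. The limit is the same as for protocols whose corrupted parties can send anything. In this extremal sense, the fact that teams can only lose on purpose gives the organizer no extra protection. We also showed that the limit can be approached by simulation, and that for evenly matched teams the round robin is within a constant factor of the best rule.

Several questions remain. When the whole tournament graph is known, our bound still applies, but we have shown it to be tight only up to a constant factor. The best constant in Theorem~\ref{rr} lies between $\frac12$ and $\sqrt2$. Our results do not cover lots drawn during play, such as random reseeding. Finally, the fixer in Theorem~\ref{main} chooses the coalition. We do not know whether, under every rule that treats the teams symmetrically, a \emph{given} coalition of about $\sqrt n$ evenly matched teams can usually change the champion.

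\end{document}
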